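# Bayes-Ball with Dice and Coins

Claude

*Autonomous unpublished manuscript*

## (the Limits of Determining Irrelevance from Invertible Relationships)

## Abstract

A belief network reveals many irrelevances before any of its tables are assessed, and the Bayes-ball algorithm finds them in linear time. More can be revealed if the modeler records which deterministic relationships are invertible and which root variables are fair, while leaving the functions themselves unspecified.

This paper shows how far the guarantees of Bayes-ball extend to such networks, for variables with finitely many states. When every variable has at least three states, a linear-time test decides any one irrelevance statement exactly. When every variable has two states, the same problem is coNP-complete. For any fixed number of states from two upward, the Strong Exponential Time Hypothesis implies that listing all irrelevant nodes, or all requisite observations, takes essentially quadratic time. The lower bounds carry over to influence diagrams with a single decision.

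## 1 Introduction

Much of the value of a belief network is available before it holds any numbers. D-separation identifies every irrelevance implied by the graph and its deterministic nodes (Geiger et al 1990). The Bayes-ball algorithm finds all of the irrelevant nodes and requisite observations for a query in one linear-time pass (Shachter 1998).

Shachter's first example shows something that the graph leaves out. Two fair coins are flipped, and a prize is won if they match. Either coin alone is irrelevant to the prize, although both are its parents. The reason is that the other coin is fair and the relationship can be solved for it. Shachter closes by proposing that invertible relationships be represented, so that determinism is visible in more than one assessment order.

This paper takes up that proposal. Arcs into deterministic nodes may be marked *invertible*, and root nodes may be marked *fair*. The cost of reasoning exactly with these marks is as follows.

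| Task | No marks (known) | Marks, all variables with at least 3 states | Marks, all variables binary |
|---|---|---|---|
| One irrelevance statement | linear | linear | coNP-complete |
| All irrelevant nodes | linear | quadratic; linear without fair nodes | NP-hard |
| All requisite observations | linear | quadratic | NP-hard |

Here "quadratic" is an upper bound whose exponent cannot be lowered under the Strong Exponential Time Hypothesis.

The central result is a completeness theorem. With three or more states, whenever three familiar reduction rules fail to establish an irrelevance, there is a distribution that violates it. No further rule can improve on them. The proof shows that a certain signed sum is nonzero by a congruence modulo $q-1$, where $q$ is the number of states. That argument gives nothing for $q=2$, and the hardness result shows that no polynomial-time criterion exists there unless P = NP.

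Section 2 defines the model and reviews earlier work. Section 3 gives the test and proves it complete, Section 4 proves the lower bounds, and Section 5 applies them to decisions.

## 2 Notation and Framework

### 2.1 Marked Networks

A *structured belief network* $(N,A,F)$ is a directed acyclic graph with a set $F$ of deterministic nodes. Node $j$ has parents $Pa(j)$ and a variable $X_j$ with states $\{0,\dots,q_j-1\}$, where $q_j\ge2$. The set $An(K)$ consists of $K$ and its ancestors. Square brackets denote the indicator of a condition.

A *marked network* $B=(N,A,F,I,U)$ has two more components:

- a set $I$ of *invertible arcs* $(i,j)$, each with $j\in F$ and $q_i=q_j$; and
- a set $U\subseteq N\setminus F$ of *fair nodes*, which have no parents.

A fair variable is uniformly distributed. If $(i,j)$ is invertible, then the function at $j$ is a bijection from $x_i$ to $x_j$ for every setting of the other parents. An unmarked arc or node carries no promise either way. The size of the network is $|B|=|N|+|A|$.

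Each node $j\notin U$ has a *table* $\phi_j$, its conditional distribution, with *scope* $S_j=\{j\}\cup Pa(j)$. The *pivots* of this table are $j$ and all parents $i$ with $(i,j)\in I$. A nonnegative function $\phi_j(x_{S_j})$ is *admissible* if

$$\sum_{x_v}\phi_j(x_{S_j})=1\quad\text{for every pivot } v \text{ and every } x_{S_j\setminus\{v\}},$$

and if it takes only the values 0 and 1 when $j\in F$. These conditions say exactly that the table respects the marks. A *model* of $B$ is a distribution

$$\Pr\{x_N\}=\prod_{u\in U}\frac1{q_u}\prod_{j\notin U}\phi_j(x_{S_j})$$

with admissible tables. Models always exist, since the *sum table* $[\sum_{v\in S_j}x_v\equiv0 \bmod q_j]$ is admissible.

### 2.2 Irrelevance and Target Sets

For $J,K,L\subseteq N$, not necessarily disjoint, $X_J$ is *irrelevant* to $X_L$ given $X_K$, written $X_J\perp_B X_L\mid X_K$, if that conditional independence holds in every model of $B$.

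The *irrelevant nodes* and *requisite observations* for $J$ given $K$ are

$$N_i(J|K)=\{v\in N: X_J\perp_B X_v\mid X_K\},$$

$$N_e(J|K)=\{k\in K: X_J\perp_B X_k\mid X_{K\setminus\{k\}}\text{ fails}\}.$$

Without marks, Bayes-ball yields both sets in linear time. The second consists of the observations that the ball visits, less any that are functionally determined by the other observations. (Shachter's set retains these redundant ones.)

### 2.3 D-separation and Related Criteria

**Theorem 1 (D-Separation; Geiger et al 1990, Shachter 1998)** *In a network without marks, $X_J\perp_B X_L\mid X_K$ holds for all numbers of states if and only if $K$ D-separates $J$ from $L$. Bayes-ball finds all nodes that $K$ D-separates from $J$ in time $O(|B|)$.*

For networks without deterministic nodes, Meek (1995) shows that d-separation remains complete when the numbers of states are fixed, even at two. Richer kinds of determinism have been approached in several ways. Lemeire et al (2012) add information equivalences to the graph for use in structure learning. Garrabrant et al (2024) give a complete criterion for variables that are *specified* functions of independent factors with arbitrary distributions. Mooij (2026) gives a sound criterion on bipartite graphs of variables and equations, with determinism propagated along the causal ordering.

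Some restriction on the use of several assessment orders is unavoidable, because the independences implied by two arbitrary networks are undecidable (Li 2024).

The closest antecedents of the algorithm below are its own three steps. The first combines barren node removal (Shachter 1988) with a rule used to verify masked cryptographic programs, which discards an expression that is invertible in a fresh uniform value (Barthe et al 2015). The second is the peeling decoder for erasure codes (Luby et al 2001). The third is undirected separation (Lauritzen et al 1990), applied to a factor graph. No novelty is claimed for these rules. The contributions here are their joint completeness with three or more states, and the lower bounds.

### 2.4 Complexity Assumptions

Two standard consequences of hypotheses about satisfiability will be used.

- Under the *Exponential Time Hypothesis* (ETH), 3-SAT with $n$ variables and $m$ clauses cannot be decided in time $2^{o(n+m)}$ (Impagliazzo et al 2001).
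- Under the *Strong Exponential Time Hypothesis* (SETH), for every $\epsilon>0$ there is a constant $c$ for which the following problem cannot be decided in time $O(n^{2-\epsilon})$ (Williams 2005). Given two sets $\mathcal A,\mathcal B$ of $n$ binary vectors of length $c\log n$, is some $a\in\mathcal A$ *orthogonal* to some $b\in\mathcal B$, meaning that $a_ib_i=0$ for all $i$?

## 3 Three or More States

This section presents the test, proves that it is sound for all numbers of states, and proves that it is complete when no variable is binary.

### 3.1 The Algorithm

**Algorithm 1 (Prune, Propagate, Separate)** *The algorithm tests $X_J\perp_B X_L\mid X_K$ in a marked network.*

1. *Prune.* Let $R$ contain all of the tables. While some node $v\notin J\cup K\cup L$ lies in the scope of exactly one table in $R$ and is a pivot of that table, remove the table from $R$ and discard $v$.
2. *Propagate.* Let $C=K$. While some deterministic table in $R$ has exactly one node of its scope outside $C$, and that node is a pivot, add the node to $C$.
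3. *Separate.* Form the bipartite graph $H$ whose vertices are the tables in $R$ and the undiscarded nodes outside $C$. Join each table to those nodes that lie in its scope. Report "irrelevant" if no component of $H$ meets both $J$ and $L$.

Consider the contest with fair nodes $a,b$ and a prize $w$ that is invertible in both. For the statement $X_w\perp_B X_a$, node $b$ is a pivot of the only table. That table is pruned, and the irrelevance is found. In effect, $b$ has been reassessed last, as a barren function of $a$ and $w$.

The same happens with $a$ and $b$ exchanged. For $X_w\perp_B X_{\{a,b\}}$, however, nothing can be pruned, and the statement is false. Thus irrelevance to a set no longer follows from irrelevance to its members.

Now add a second prize $o$, also invertible in $a$ and $b$, and consider $X_w\perp_B X_a\mid X_o$. Nothing is pruned or propagated, so the algorithm does not report irrelevance. With three states this is correct, as $X_o=X_a+X_b$ and $X_w=X_a-X_b \pmod 3$ show. With two states, each prize must be the parity of the coins or its complement. Then $X_o$ determines $X_w$, and the algorithm has missed an irrelevance.

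### 3.2 Proofs

**Theorem 2 (Soundness and Complexity)** *Algorithm 1 runs in time $O(|B|)$. For any numbers of states, if it reports "irrelevant" then $X_J\perp_B X_L\mid X_K$.*

**Proof:** Each pruning step sums out a variable that occurs in only one remaining table, and that table sums to one. Hence the marginal distribution of the undiscarded variables is proportional to the product of the tables in $R$.

A pivot of a deterministic table is a function of the rest of its scope. Therefore $X_C$ is a function of $X_K$ with probability one. Since $K\subseteq C$, conditioning on $X_C$ is equivalent to conditioning on $X_K$. Given $X_C$, the product of the tables factors over the components of $H$, which proves soundness.

For the running time, step 1 keeps a count of the remaining tables at each node, and step 2 keeps a count of the nodes outside $C$ at each table. An adjacency list is scanned only when its count becomes one, or when its owner is removed or added to $C$. Step 3 is a graph search. □

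**Theorem 3 (Completeness)** *Suppose that every variable has at least three states. If $X_J\perp_B X_L\mid X_K$, then Algorithm 1 reports "irrelevant."*

The difficulty is that an invertible arc cannot be switched off. The usual way to prove completeness keeps one connecting path and lets the tables ignore the arcs that it does not need. Here those arcs remain, and their effects could cancel the dependence along the path. The proof instead works with two independent samples, a device familiar from correlation inequalities (Ginibre 1970), and takes a signed average over many models.

**Proof:** Suppose that the irrelevance holds but that a component $\Gamma$ of $H$ meets both $J$ and $L$. Let $Q$ be the set of nodes of $\Gamma$ in $J\cup L$. If $\Gamma$ contains a node of $J\cap L$, let $P$ be the trivial path consisting of that node. Otherwise let $P$ be a simple path in $\Gamma$ from some $s\in J$ to some $t\in L$.

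Define an antisymmetric function on pairs of states by

$$\alpha(0,1)=\alpha(1,2)=\alpha(2,0)=1,\qquad \alpha(1,0)=\alpha(2,1)=\alpha(0,2)=-1,$$

and $\alpha=0$ on all other pairs. For configurations $x,x'$ of the nodes of $\Gamma$, let

$$T(x,x')=\alpha(x_s,x'_s)\,\alpha(x_t,x'_t)\prod_{v\in Q}[x_v\ne x'_v],$$

omitting the two factors $\alpha$ when $P$ is trivial. With all variables in $C$ set to zero, put

$$\Delta=\sum_{x,x'}T(x,x')\prod_{\phi_j\in\Gamma}\phi_j(x)\,\phi_j(x').$$

*Step 1: $\Delta=0$ for all admissible tables in $\Gamma$.*

Use the sum table for every table outside $\Gamma$. Each of these equals one at the zero configuration. If the product of the tables in $\Gamma$ vanishes for all $x$, there is nothing to prove. Otherwise the event $X_C=0$ has positive probability and coincides almost surely with $X_K=0$. Given this event, the variables of $\Gamma$ have a distribution proportional to that product. So $\Delta$ is a multiple of the expectation of $T$ on two independent samples from this distribution.

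If $P$ is trivial, its variable is conditionally independent of itself. It is therefore constant, and $T=0$ almost surely.

Otherwise $Q\cap J$ and $Q\cap L$ partition $Q$, and their variables are conditionally independent. Exchanging the two samples on $Q\cap J$ preserves the distribution of $(x_Q,x'_Q)$ and negates $T$. Again the expectation is zero.

*Step 2: Signed combinations of tables.*

The sum $\Delta$ is linear in each *doubled table* $\phi_j(x)\phi_j(x')$, and the tables can be chosen separately. Hence $\Delta$ remains zero when each doubled table is replaced by any linear combination of admissible doubled tables.

Fix a table $\phi_j$ in $\Gamma$, and write $q=q_j$ and $\omega=\exp(2\pi\sqrt{-1}/q)$. For each neighbor $v$ of the table, choose a map $g_v$ from the states of $v$ to the integers modulo $q$, bijective if $v$ is a pivot. For each residue $c$, the table

$$\Big[\sum_{v\in S_j\setminus C}g_v(x_v)+\sum_{v\in S_j\cap C}x_v\equiv c \pmod q\Big]$$

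is admissible. Set the variables in $C$ to zero, double the table, sum over $c$, and multiply by $q$. The result is

$$q\Big[\sum_v \big(g_v(x_v)-g_v(x'_v)\big)\equiv0\Big]=\sum_{a=0}^{q-1}\ \prod_v\omega^{a(g_v(x_v)-g_v(x'_v))}.$$

Now take a weighted sum over each map $g_v$ separately. This gives a combination of the form

$$\sum_{a=0}^{q-1}\ \prod_v\kappa_{jv}(a,x_v,x'_v), \tag{1}$$

with one factor for each edge of $\Gamma$ at the table. The weights depend on the kind of edge.

**(i) An edge of $P$.** Let $g_v(x)=\sigma(x)\bmod q$ with weight $\operatorname{sgn}\sigma$, where $\sigma$ ranges over the six permutations of $\{0,1,2\}$ and fixes all other states.

Unless $x_v,x'_v$ are distinct members of $\{0,1,2\}$, some transposition of $\{0,1,2\}$ fixes both, and the terms cancel in pairs. If they are distinct members, their images run through the six ordered pairs, and $\operatorname{sgn}\sigma=\alpha(x_v,x'_v)\,\alpha(\sigma x_v,\sigma x'_v)$. In either case,

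$$\kappa_{jv}=\alpha(x_v,x'_v)\,\beta_j(a),\qquad \beta_j(a)=\sum_{y,y'}\alpha(y,y')\,\omega^{a(y-y')}=4\sqrt{-1}\,\sin\theta\,(\cos\theta-1),$$

where $\theta=2\pi a/q$. Thus $\beta_j(0)=0$. Every $\beta_j(a)^2$ is real and nonpositive, and $\beta_j(1)\ne0$ because $q\ge3$. Hence $\sum_a\beta_j(a)^2\ne0$.

**(ii) An edge to a pivot, not on $P$.** Average over all bijections. If $x_v\ne x'_v$, then $g_v(x_v)-g_v(x'_v)$ is uniform on the nonzero residues. So $\kappa_{jv}=-1/(q-1)$ when $a\ne0$ and $x_v\ne x'_v$, and $\kappa_{jv}=1$ otherwise.

**(iii) An edge to a non-pivot, not on $P$.** Take the zero map minus the average over all maps. Then $\kappa_{jv}=1$ when $a\ne0$ and $x_v\ne x'_v$, and $\kappa_{jv}=0$ otherwise.

Finally, the term $a=0$ in (1) is a constant. If $j\notin F$, the constant table $1/q$ is admissible, so this term can be subtracted. Do so for every such $j$.

*Step 3: Evaluating the sum.*

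After these replacements, $\Delta$ is a sum over a pair $(x_v,x'_v)$ at each node of $\Gamma$ and a residue $a_j$ at each table. Call a node *on* if $x_v\ne x'_v$, and a table *on* if $a_j\ne0$.

Call a vertex *pinned* if it lies on $P$, belongs to $Q$, is the table of a node outside $F$, or is an end of an edge of kind (iii). Call the other vertices *free*. Only terms in which every pinned vertex is on can contribute.

The factors of kinds (ii) and (iii) depend only on which vertices are on. Once that is fixed, the sum splits into a separate sum at each vertex:

- a node on a nontrivial $P$ receives exactly two factors $\alpha$, from its edges or from $T$, and contributes $\sum\alpha^2=6$;
- a table on $P$ contributes $\sum_a\beta_j(a)^2\ne0$;
- any other node contributes $q_v$ if off and $q_v(q_v-1)$ if on; and
- any other table contributes $1$ if off and $q_j-1$ if on.

Edges of kinds (ii) and (iii) between pinned vertices contribute nonzero constants. It follows that $\Delta$ is a nonzero constant times a product of sums $Z_W$, one for each component $W$ of the subgraph induced by the free vertices.

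Every edge that meets $W$ is of kind (ii), so the nodes and tables in $W$ share one value of $q$. Let $r=q-1\ge2$. For $Y\subseteq W$, let $e(Y)$ count the edges of $\Gamma$ with at least one end in $Y$. Summing over the set $Y$ of vertices that are off gives

$$Z_W=\sum_{Y\subseteq W}r^{|W|-|Y|}\Big(-\frac1r\Big)^{e(W)-e(Y)}
=r^{|W|}\Big(-\frac1r\Big)^{e(W)}\sum_{Y\subseteq W}(-1)^{e(Y)}\,r^{\,e(Y)-|Y|}. \tag{2}$$

*Step 4: The sum does not vanish.*

Since $\Gamma$ is connected and contains a pinned vertex, every free vertex has an edge. In fact it has at least two. A free node with only one edge would have been discarded by pruning. A free table with only one edge would have added its neighbor to $C$ during propagation.

For the same reason of connectivity, at least one edge leaves any nonempty $Y\subseteq W$. Therefore

$$2e(Y)=\sum_{y\in Y}\deg(y)+(\text{number of edges leaving }Y)\ge2|Y|+1,$$

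and so $e(Y)-|Y|\ge1$. In the last sum of (2), the empty set contributes 1 and every other term is an integer multiple of $r$. That sum is congruent to 1 modulo $r$, and it is nonzero because $r\ge2$.

Thus every $Z_W$ is nonzero, and so is $\Delta$. This contradicts Steps 1 and 2. □

It follows that the irrelevances of a marked network do not depend on the numbers of states, provided that all are at least three. Algorithm 1 is also exact when the states have not yet been assessed, that is, when irrelevance is required for all finite numbers of states. Any statement that fails in some model fails in a model with three states per variable.

### 3.3 Networks without Fair Nodes

When there are no fair nodes, Bayes-ball itself remains exact after a preprocessing step. Let $K^+$ be the set obtained from $K$ by the propagation rule, using the tables of the nodes in $An(K)$.

**Corollary 1 (Bayes-Ball after Propagation)** *If $U=\emptyset$ and every variable has at least three states, then $X_J\perp_B X_L\mid X_K$ if and only if $K^+$ D-separates $J$ from $L$. Hence $N_i(J|K)$ can be found in time $O(|B|)$.*

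**Proof:** Observing $X_{K^+}$ is equivalent to observing $X_K$, so D-separation implies irrelevance.

For the converse, consider Algorithm 1. Initially, every node in the scope of a table in $R$ has its own table in $R$. While this holds, a table can be pruned only through its own node, and such a step preserves the property. So pruning is ordinary barren node removal, and it leaves the tables of $An(J\cup K\cup L)$.

Let $C'$ be obtained from $K^+$ by repeatedly adding remaining deterministic nodes whose parents are all present. Then $C'\subseteq C$ and $C'\cap An(K)=K^+$. Suppose that the scope of a remaining table $\phi_j$ lies in $C'$, except possibly for an invertible parent $v$. If $j\notin K^+$, then $j$ was added after all its parents, so $v\in C'$. If $j\in K^+$, then $S_j\subseteq An(K)$, so $v\in K^+$. Thus $C'$ is closed under propagation, and $C'=C$.

Algorithm 1 therefore builds the same graph $H$ when the marks are erased and $K$ is replaced by $K^+$. If the irrelevance holds in $B$, both runs report it, by Theorem 3. Theorems 2 and 1 then give the D-separation. □

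## 4 Lower Bounds

### 4.1 Two States

With two states, flipping an invertible parent must flip the child. Invertible nodes thus impose parity constraints on the set of variables at which two configurations differ. An unmarked deterministic node imposes a disjunction: if it differs, then so does some parent. This is one of the hard mixtures in Schaefer's (1978) classification, which suggests the first reduction below.

**Theorem 4 (Binary Networks)** *When every variable has two states, deciding $X_J\perp_B X_L\mid X_K$ is coNP-complete. It is coNP-hard with single nodes $J$ and $L$ under either of these restrictions:*

*(a) there are no fair nodes;*

*(b) there are no observations.*

*The problem can be solved in time $2^{O(|B|)}$ and, under ETH, not in time $2^{o(|B|)}$.*

**Proof:** Take a 3-CNF formula with $n$ variables and $m$ clauses. Each reduction builds a network of size $O(n+m)$ in which the irrelevance holds exactly when the formula is unsatisfiable. This gives both coNP-hardness and the ETH bound. Sums of states are modulo 2.

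*Hardness in case (a).* Create the following nodes:

- probabilistic roots $t,a_1,\dots,a_n$;
- for each $i$, a deterministic node $b_i$ with invertible parents $t$ and $a_i$, where $a_i$ represents the positive literal of variable $i$ and $b_i$ the negative literal;
- for each clause $k$, a deterministic node $c_k$ with unmarked arcs from the nodes of its literals;
- for each clause $k$, a deterministic node $o_k$ with invertible parents $c_k$ and $t$; and
- a probabilistic child $l$ of $t$.

Let $K=\{o_1,\dots,o_m\}$, and consider $X_t\perp_B X_l\mid X_K$.

If this fails in some model, then $X_t$ is not a function of $X_K$. So two configurations of positive probability agree on $K$ and differ at $t$. They differ at exactly one of $a_i,b_i$ for each $i$, which defines a truth assignment. They agree at $o_k$, so they differ at $c_k$, and hence at some literal of clause $k$. The assignment satisfies the formula.

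Conversely, take a satisfying assignment. Make the roots uniform, let each $b_i$ and $o_k$ be the sum of its parents, let $c_k$ copy a true literal of its clause, and let $l$ copy $t$. Flip $t$ together with those $a_i$ that represent true literals. This flips every true literal node and every $c_k$, so it preserves $X_K$. Hence $X_t=X_l$ is uniform given $X_K$, and the irrelevance fails.

*Hardness in case (b).* Create the following nodes:

- fair nodes $r_1,\dots,r_n$ and $u_1,\dots,u_m$;
- a deterministic node $t$ with all of these as invertible parents;
- for each of the two literals of variable $i$, a deterministic node with an invertible arc from $r_i$ and an unmarked arc from each $u_k$ whose clause contains the literal; and
- a deterministic node $l$ with unmarked arcs from all of the literal nodes.

Consider $X_t\perp_B X_l$. Given a satisfying assignment, allot each clause to one of its true literals. Let each literal node be the sum of its $r_i$ and the $u_k$ allotted to it. Let $l$ be the sum of the true literal nodes, and let $t$ be the sum of its parents. Then $X_l=X_t$ is uniform, and the irrelevance fails.

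Suppose instead that the formula is unsatisfiable. Take any model and any set $S$ of literal nodes, and consider the bit $X_t+\sum_{v\in S}X_v$. If $S$ contains both or neither of the literals of some variable $i$, flipping $r_i$ flips this bit. Otherwise $S$ is a truth assignment and misses some clause $k$, and flipping $u_k$ flips the bit. In both cases the bit is uniform.

Thus $(-1)^{X_t}$ has zero expected product with every parity character of the literal nodes. These characters span all functions of the literal nodes. So $X_t$ is uniform given the literal nodes, and it is independent of $X_l$.

*Membership in coNP.* For a table $\phi_j$, let $y$ be the configuration of its non-pivots, and let $\chi$ be $-1$ raised to the sum of its pivots. The admissible tables are exactly

$$\phi_j=\tfrac12\big(1+\chi\,h(y)\big),$$

where $h$ takes values in $\{-1,1\}$ if $j\in F$, and in $[-1,1]$ otherwise. Four times the doubled table is

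$$1+\sum_a h(a)M_a+\sum_{\{a,b\}}h(a)h(b)M_{ab}. \tag{3}$$

Here $a$ and $b$ range over the values of $y$, the unordered pairs include $a=b$, and

$$M_a=\chi\,[y=a]+\chi'\,[y'=a],\qquad M_{ab}=\chi\chi'\,\big[\{y,y'\}=\{a,b\}\big].$$

Call two kinds of functions *basic* for $j$. The first kind are the doubled tables in which $h$ is a parity character or its negative. The second kind are the functions $M_{ab}$, with $a\ne b$ required if $j\in F$.

The basic functions span the same space as the admissible doubled tables. In one direction, each basic $M_{ab}$ is a coefficient of the polynomial (3) in the values of $h$, after putting $h(a)^2=1$ if $j\in F$. The remaining monomials are linearly independent as functions of $h$, so each coefficient lies in the span of the doubled tables. In the other direction, modulo the basic $M_{ab}$, expression (3) has the form $E+\sum_a h(a)M_a$ with $E$ independent of $h$. Since the characters span all functions $h$, they and their negatives yield $E$ and every $M_a$.

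The irrelevance fails exactly when

$$\Pr\{x_J,x_K,x_L\}\Pr\{x_K\}-\Pr\{x_J,x_K\}\Pr\{x_K,x_L\}\ne0$$

for some states and some model. This difference is linear in each doubled table. So the irrelevance fails exactly when the difference is nonzero for some states and some choice of one basic function for each table. Such a choice takes $O(|B|)$ bits.

Every basic function is a parity character times the indicator of an affine subspace over $GF(2)$. Up to the common factor $4^{-|U|}$, each of the two products therefore becomes the sum of a character over the solutions of a linear system in $2|N|$ bits. Gaussian elimination evaluates such a sum in polynomial time. This proves membership in coNP, and trying every choice takes time $2^{O(|B|)}$. □

Reduction (a) shows that both target sets are NP-hard to compute, since the formula is satisfiable exactly when $l\notin N_i(\{t\}|K)$, or equivalently when $l\in N_e(\{t\}|K\cup\{l\})$.

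### 4.2 The Target Sets

With three or more states, either target set can be found in time $O(|N||B|)$ by running Algorithm 1 once for each node. Bayes-ball avoids this repetition in unmarked networks. The next theorem shows that, under SETH, it cannot in general be avoided here.

**Theorem 5 (Target Set Complexity)** *Assume SETH, fix $q\ge2$ and $\epsilon>0$, and let every variable have $q$ states. No algorithm running in time $O(|B|^{2-\epsilon})$ computes*

*(a) $N_e(J|K)$, even with no fair nodes; or*

*(b) $N_i(J|K)$, even with no observations.*

*Both bounds hold with a single node $J$.*

**Proof:** Let $\mathcal A,\mathcal B$ be as in Section 2.4. We may assume that $\mathcal B$ does not contain the zero vector. Each reduction builds a network of size $O(n\log n)$, with a node for each $a\in\mathcal A$, in time proportional to that size. The target set will reveal which $a$ are orthogonal to a member of $\mathcal B$. An algorithm as described would then decide the problem in time $O(n^{2-\epsilon/2})$ for every constant $c$, contrary to SETH. Sums of states are modulo $q$.

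*(a)* Create the following nodes:

- a probabilistic root for each $a\in\mathcal A$, and a probabilistic root $z_b$ for each $b\in\mathcal B$;
- for each coordinate $i$, a deterministic node $y_i$ with parents $\{a:a_i=0\}$;
- whenever $b_i=1$, a deterministic node $o_{bi}$ with parents $y_i$ and $z_b$; and
- a deterministic node $t$ whose parents are the nodes $z_b$.

Only the arcs $(z_b,o_{bi})$ are invertible. Let $K$ consist of $\mathcal A$ and the nodes $o_{bi}$.

Suppose that $a$ is orthogonal to no member of $\mathcal B$. For each $b$, choose $i$ with $a_i=b_i=1$. Then $a$ is not a parent of $y_i$, so the other observations determine $y_i$, and through $o_{bi}$ they determine $z_b$. They therefore determine $t$, and $a\notin N_e(\{t\}|K)$.

Suppose that $a$ is orthogonal to $b^*$. Make the roots uniform. Let $y_i$ copy $a$ when $a_i=0$, and be zero otherwise. Let each $o_{b^*i}$ be the sum of its parents, let every other $o_{bi}$ copy $z_b$, and let $t$ copy $z_{b^*}$. Every $o_{b^*i}$ then equals $X_t+X_a$. So $X_t$ is uniform given $X_{K\setminus\{a\}}$ but determined by $X_K$, and $a\in N_e(\{t\}|K)$.

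*(b)* Create a fair node $r_{bi}$ whenever $b_i=1$, and the following deterministic nodes:

- for each $b$, a node $z_b$ whose parents are the nodes $r_{bi}$ with that $b$;
- for each $i$, a node $y_i$ whose parents are the nodes $r_{bi}$ with that $i$;
- for each $a\in\mathcal A$, a node with parents $\{y_i:a_i=0\}$; and
- a node $t$ whose parents are the nodes $z_b$.

Only the arcs $(r_{bi},z_b)$ are invertible.

Suppose that $a$ is orthogonal to no member of $\mathcal B$. For each $b$, select one node $r_{bi}$ with $a_i=b_i=1$. No selected node is an ancestor of $a$, so the unselected fair nodes determine $X_a$. Given those nodes, each $z_b$ is a bijective function of its own selected node. The variables at the nodes $z_b$ are thus jointly uniform and independent of $X_a$, and $a\in N_i(\{t\}|\emptyset)$.

Suppose that $a$ is orthogonal to $b^*$. Let $y_i$ copy $r_{b^*i}$ when $b^*_i=1$, and be zero otherwise. Let $a$ and every $z_b$ be the sum of their parents, and let $t$ copy $z_{b^*}$. Then $X_a=X_t$ is uniform, so $a\notin N_i(\{t\}|\emptyset)$. □

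By Corollary 1, the fair nodes in part (b) are essential when $q\ge3$.

## 5 Lower Bounds for Decisions

These limits already apply to the simplest influence diagrams. Add to a marked network one decision $d$, with at least two alternatives, that is made after observing $X_K$. Its only child is a value node whose other parents are $J$. Call this a *single-decision diagram*. An observation $k\in K$ is *requisite for $d$* if, for some model and some value function, withholding it lowers the optimal expected value.

**Theorem 6 (Requisite Observations for a Decision)** *In a single-decision diagram, the observations requisite for $d$ are exactly $N_e(J|K)$. Consequently:*

*(a) if every chance variable has at least three states, any one observation can be tested in linear time;*

*(b) if every chance variable has two states, deciding whether an observation is requisite is NP-complete;*

*(c) under SETH, for every fixed number of states $q\ge2$ and every $\epsilon>0$, the requisite observations cannot be listed in time $O(|B|^{2-\epsilon})$.*

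*Parts (b) and (c) hold even without fair nodes.*

**Proof:** If $k\notin N_e(J|K)$, the conditional expected value of each alternative does not depend on $x_k$, so some optimal policy ignores it.

If $k\in N_e(J|K)$, there are a model, a state $x_J$, and a state $x_{K\setminus\{k\}}$ of positive probability for which $\Pr\{x_J|x_K\}$ varies with $x_k$. It then takes values both above and below its mean $p=\Pr\{x_J|x_{K\setminus\{k\}}\}$. Give one alternative the value $[X_J=x_J]-p$, and give the others the value zero. At this state of the other observations, the optimal expected value is positive with $X_k$ and zero without it. At every other state, observing $X_k$ does no harm. So $k$ is requisite for $d$.

Part (a) now follows from Theorems 2 and 3. Part (b) follows from Theorem 4, with $l$ added to the observations in reduction (a). Part (c) follows from Theorem 5(a). □

## 6 Conclusions

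Invertible relationships and fair variables can be added to a belief network without losing an exact linear-time test for irrelevance, provided that every variable has at least three states. Two other features of the unmarked theory are lost. Binary variables imply additional irrelevances, and recognizing them is coNP-complete. Under SETH, the irrelevant nodes and requisite observations can no longer be collected in a single linear-time pass, and testing the nodes one at a time is essentially optimal when there are three or more states.

Several questions remain. Theorem 3 assumes that no variable is binary, and it may be enough to require this only at the ends of invertible arcs. The requisite probability nodes, the third output of Bayes-ball, have not been characterized here. It would also be useful to treat relationships in which several children jointly determine several parents.
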